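\documentclass{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Exchangeability and the Horizon of Maturity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite exchangeability can express the \textit{law of maturity}, and infinite exchangeability cannot. We determine how many observations it takes for the two assumptions to force visibly different forecasts. Given an exchangeable population of size $N$, we ask for one infinitely exchangeable model whose predictive probabilities are nearly the same after every history of length less than $n$. Suppose that no outcome is rare in the population. With two outcomes, such a model always exists iff $n=o(N)$. With three or more outcomes, it always exists iff $n=o(\sqrt N)$, and the optimal error has order $\min\{1,n^2/N\}$. Thus the horizon $o(N)$ of the finite de Finetti theorem is valid for predicting coins, but not for predicting dice. If rare outcomes are allowed, the horizon for coins is $o(\log N)$, and for dice the approximation can fail after two observations.
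\end{abstract}

\maketitle

\section{Introduction}

An agent follows the \textit{law of maturity} when she regards an outcome as due because it has been scarce. Whether she is right depends on what is being sampled:
\begin{itemize}
\item When cards are dealt from a deck, a run of red cards leaves more black ones.
\item When a die of unknown bias is rolled, a run of sixes is evidence of more sixes to come.
\end{itemize}

Rodrigues and Wechsler \cite{RW} and O'Neill and Puza \cite{OP} proved that infinite exchangeability excludes two versions of the law. Bonassi, Stern, Wechsler and Peixoto \cite{BSWP} [hereafter, BSWP] showed that finite exchangeability admits both versions. They concluded that the two assumptions differ qualitatively, and advised care in replacing a finite population by a hypothetical infinite one.

The usual justification for this replacement is due to Diaconis and Freedman \cite{DF} [hereafter, DF]. If $P$ is an exchangeable law for $N$ trials with $k$ outcomes, there is an infinitely exchangeable $Q$ such that
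\begin{equation}\label{eq:DF}
|P(E)-Q(E)|\le kn/N
\end{equation}
for every event $E$ determined by the first $n$ trials. The horizon $n=o(N)$ persists in relative entropy \cite{Stam,JGK}; see \cite{GJK} for a survey. Ye, Bergh and Datta \cite{YBD} recently obtained the pointwise bound $(1-kn/N)P\le Q$ on the first $n$ trials.

These results leave a gap. BSWP determine the direction in which forecasts move, but not the size of the disagreement with infinite exchangeability. The finite de Finetti theorems measure a size, but for joint probabilities. A forecast is a ratio of two probabilities that may be exponentially small, and neither an additive nor a one-sided bound controls it.

This paper asks for how long one infinitely exchangeable model can imitate the forecasts of a finitely exchangeable one. The law of maturity is a statement about streaks and other unlikely histories, so no history is discarded. In this we follow \cite{DF90}, where Bayes estimates are compared with observed frequencies along all sample sequences. The answer is in Table \ref{tab}. To our knowledge these horizons have not been determined before.

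\begin{table}[h]
\centering
\begin{tabular}{l|cc}
 & two outcomes & three or more outcomes\\ \hline
joint probabilities (DF) & $n=o(N)$ & $n=o(N)$\\
forecasts, no rare outcome & $n=o(N)$ & $n=o(\sqrt N)$\\
forecasts, any population & $n=o(\log N)$ & fails for every $n\ge3$
\end{tabular}
\medskip
\caption{Necessary and sufficient conditions for the worst-case error to vanish as $N\to\infty$.}
\label{tab}
\end{table}

Section \ref{model} defines the models and the distance between their forecasts. Section \ref{results} states the results and explains why coins and dice differ. Section \ref{discussion} discusses their scope. The proofs follow the references.

\section{Exchangeable models and their forecasts}\label{model}

Let each trial have $k\ge2$ possible outcomes. A \textit{history} is a vector of counts $x=(x_1,\dots,x_k)$, of length $|x|=\sum_i x_i$. For an exchangeable law $P$, let $P(x)$ be the probability of any one initial sequence with counts $x$. The \textit{forecast} $P(i|x)$ is the conditional probability that the next outcome is $i$.

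\begin{definition}[finite model]
A finite model is an exchangeable law $P$ for $N$ trials. Let $\gamma=(\gamma_1,\dots,\gamma_k)$ be the counts in all $N$ trials. The model is $\eta$-regular if $\min_i\gamma_i\ge\eta N$ almost surely.
\end{definition}

Given the \textit{composition} $\gamma$, the trials have the law $P_\gamma$ of sampling without replacement from an urn. Hence a finite model is specified by a prior on $\gamma$. Every finite model is $0$-regular.

\begin{definition}[infinite model]
An infinite model is the law $Q$ of an infinite exchangeable sequence. By de Finetti's theorem, $Q(x)=\int\prod_i\theta(i)^{x_i}\mu(d\theta)$ for a prior $\mu$ on probability vectors $\theta$.
\end{definition}

\begin{definition}[imitation error]
For $1\le n\le N$, let
\[
d_n(P,Q)=\max\big\{|P(i|x)-Q(i|x)|:\ 1\le i\le k,\ |x|<n,\ P(x)>0\big\},
\]
with $d_n(P,Q)=\infty$ if $Q(x)=0$ for one of these histories. The imitation error is
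\[
D_{k,\eta}(n,N)=\sup_P\inf_Q d_n(P,Q),
\]
where $P$ ranges over $\eta$-regular finite models and $Q$ over all infinite models.
\end{definition}

The imitating prior is unrestricted and may depend on $P$ and $n$. However, the same prior must serve at every sample size below $n$, as it would for an agent who updates by conditioning.

\section{Results}\label{results}

\subsection{Two benchmarks}

Maturity has a direct effect: after $n$ draws from a known urn, forecasts may have moved by order $n/N$. It also has an indirect effect. These small movements accumulate to order $n^2/N$ in the log-likelihood of each urn, and so they change what is learned about $\gamma$. The two effects give the following elementary bounds.

\begin{proposition}\label{prop:bench}
Let $k\ge2$ and $0<\eta<1/k$. There are $c,C>0$ such that, for all large $N$ and $2\le n\le N$,
\[
c\,n/N\le D_{k,\eta}(n,N)\le C\,n^2/N .
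\]
\end{proposition}

The upper bound uses the law of $\gamma/N$ as the prior, as do DF. The question is whether a better prior can absorb the indirect effect.

\subsection{Coins}

\begin{theorem}[coins]\label{thm:coins}
Let $0<\eta<1/2$ and $N\to\infty$. Then $D_{2,\eta}(n,N)\to0$ iff $n=o(N)$.
\end{theorem}

Errors in the likelihoods matter only at histories where very different compositions have comparable posterior probability. For coins, these histories lie near a system of curves that branch as the sample grows. We replace each urn by a mixture of coins whose likelihood is right along these curves, up to a factor common to all urns. Each branching calls for a much larger correction than the previous one. At a fixed accuracy there are boundedly many branchings, so the total correction is still small.

\subsection{Dice}

With three outcomes, the corrections can feed back on one another. Let $\theta_1,\dots,\theta_4$ be probability vectors on three outcomes, with positive entries. Put $\lambda_j=\log\theta_j$, coordinatewise, and consider their matrix of Kullback--Leibler divergences,
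\[
A_{jl}=\theta_j\cdot(\lambda_j-\lambda_l),\qquad 1\le j,l\le4 .
\]

\begin{proposition}\label{prop:four}
Assume that $\det A>0$. There is $\kappa>0$ with the following property. Whenever $1/\kappa\le n\le\sqrt N$, some finite model $P$, carried by four compositions of the form $N\theta_j+O(n)$, satisfies $d_n(P,Q)>\kappa n^2/N$ for every infinite model $Q$.
\end{proposition}

For example, $\det A\approx0.116$ for the vectors
\[
(.49,.01,.50),\quad(.01,.49,.50),\quad(.05,.05,.90),\quad(.45,.45,.10).
\]
For coins the matrix of divergences has rank at most three, so this obstruction cannot arise. For dice it arises everywhere, even among nearly fair ones.

\begin{proposition}\label{prop:exist}
Every nonempty open set of probability vectors on three outcomes contains four vectors with $\det A>0$.
\end{proposition}

It follows that, in the worst case, no choice of prior improves on the upper bound in Proposition \ref{prop:bench} by more than a constant factor.

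\begin{theorem}[dice]\label{thm:dice}
Let $k\ge3$ and $0<\eta<1/k$. There are $c,C>0$ such that, for all large $N$ and $2\le n\le N$,
\[
c\min\{1,n^2/N\}\le D_{k,\eta}(n,N)\le C\min\{1,n^2/N\}.
\]
In particular, $D_{k,\eta}(n,N)\to0$ iff $n=o(\sqrt N)$.
\end{theorem}

\subsection{Rare outcomes}

An outcome that occurs once in the population cannot be seen twice. This extreme form of maturity shortens both horizons.

\begin{theorem}[rare outcomes]\label{thm:rare}
For $4\le n\le N$,
\[
\tfrac1{30}N^{-2/(n-3)}\le D_{2,0}(n,N)\le 9N^{-1/(2n+1)} .
\]
Hence $D_{2,0}(n,N)\to0$ iff $n=o(\log N)$. If $k\ge3$ and $3\le n\le N$, then $D_{k,0}(n,N)\ge1/4$.
\end{theorem}

\section{Discussion}\label{discussion}

The results show when the caution advised by BSWP is needed.
\begin{itemize}
\item For a binary trait that is neither rare nor nearly universal, a small sampling fraction is enough. Whatever the prior on the population, some infinite model gives nearly the same forecasts after every history.
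\item With three categories, a small sampling fraction is not enough. After $\sqrt N$ draws, the forecasts of each urn have moved by only $O(N^{-1/2})$. Yet an agent who hesitates between four urns can disagree with every infinite model by an amount that does not vanish.
\end{itemize}

These are worst-case statements. They agree with DF because the histories that separate two models may be very improbable under both. Such histories matter when the data do not come from the forecaster's own model, or when someone else selects the history on which she must bet. We have not optimized the constants in Theorem \ref{thm:dice}. Theorem \ref{thm:coins} identifies the horizon, but the exact rate of convergence in that case remains open.

\section*{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
Take one urn with every $\gamma_i$ within $1$ of $N/k$. After a streak of $m=\min\{n-1,\gamma_1\}$ occurrences of outcome $1$, its forecast has fallen from $\gamma_1/N$ to $(\gamma_1-m)/(N-m)$. This is a fall of at least $cn/N$. Under an infinite model the forecast cannot fall along a streak, since moment sequences are log-convex. This gives the lower bound.

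For the upper bound we may assume $n^2\le\eta N/2$. Then
\[
P_\gamma(i|x)=\frac{\gamma_i-x_i}{N-|x|}=\frac{\gamma_i}{N}\,e^{O(n/N)}\qquad(|x|<n).
\]
If the prior of $Q$ is the law of $\gamma/N$, it follows that $P(x)=Q(x)e^{O(n^2/N)}$ for $|x|\le n$. Now take ratios.
\end{proof}

\subsection*{Coins}

Fix a sequence of $\eta$-regular models with $N\to\infty$ and $n/N\to0$. Call the outcomes $0$ and $1$, and let $\gamma$ be the number of $1$'s in the population. The forecasts are continuous in the prior, so we may assume that each integer $\gamma\in[\eta N,(1-\eta)N]$ has prior weight $w_\gamma>0$.

Write a history as $(a,m)$, where $m$ is its length and $a$ its number of $1$'s. We work in the real rectangle $\Omega=[-6n,6n]\times[0,n]$. Let $\psi(\xi)=\log(1+e^\xi)$. A \textit{mixture} is a function
\[
\int e^{a\xi-m\psi(\xi)}\nu(d\xi),
\]
with $\nu$ a finite nonzero measure. It is a multiple of the likelihood of an infinite model, and $\psi'(\xi)$ is the chance of a $1$. The mixture is \textit{near} $\gamma$ if $\psi'(\xi)=\gamma/N+o(1)$ on the support of $\nu$.

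With $\phi(t)=t\log t$, define on $\Omega$
\[
L_\gamma=\phi(\gamma)-\phi(\gamma-a)+\phi(N-\gamma)-\phi(N-\gamma-m+a)-\phi(N)+\phi(N-m).
\]
Then
\[
\nabla L_\gamma=(\xi_\gamma,-\psi(\xi_\gamma)),\qquad\text{where }\ \psi'(\xi_\gamma)=\frac{\gamma-a}{N-m},
\]
and the second derivatives of $L_\gamma$ are $O(1/N)$. Comparing increments gives $\log P_\gamma=L_\gamma+O(n/N)$ at every history in $\Omega$.

Split $[\eta,1-\eta]$ into $J$ intervals of equal length $\delta\le\eta$. Let $I_j$ be the set of $\gamma$ with $\gamma/N$ in the $j$th interval. Define probabilities $\pi_j(a,m)$ on $\Omega$ by
\[
\pi_j\propto\sum_{\gamma\in I_j}w_\gamma e^{L_\gamma}.
\]
On the relevant range, $\psi''$ lies between positive constants that depend only on $\eta$. So the slope of a chord of $\psi$ differs from each of the two end slopes by at least a fixed fraction of their difference. Hence there is $J_0$, depending only on $\eta$, with the following property for large $N$. If $l\ge j+J_0$, $\gamma\in I_j$ and $\gamma'\in I_l$, then
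\begin{equation}\label{eq:chord}
\frac{\psi(\xi_{\gamma'})-\psi(\xi_\gamma)}{\xi_{\gamma'}-\xi_\gamma}
\end{equation}
lies between the $j$th and $l$th intervals, at distance at least $2\delta$ from both. Call $j$ and $l$ \textit{far} if $|j-l|\ge J_0$. Take $J\ge2J_0$, so that every index is far from some other, and put
\[
\Delta=\max_j\ \min_{l\text{ far from }j}\ \log(1/\pi_l).
\]

In this subsection, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\eta$ and $\delta$. A further parameter $\zeta>0$ is fixed and sufficiently small in terms of $\eta$ and $\delta$. All statements are for large $N$, and $o(1)$ is uniform in $\gamma$ and $(a,m)$.

\begin{lemma}\label{lem:curves}
There are $C^2$ functions $\beta_j^\pm:[0,n]\to[-5n,5n]$ such that:
\begin{enumerate}
\item[(i)] Their slopes lie in $[0,1]$, $\int_0^n|(\beta_j^\pm)''|\le C$, and $\pm\big((\beta_j^\pm)'-\gamma/N\big)\ge\delta$ for $\gamma\in I_j$.
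\item[(ii)] If $z_j^\pm=\pm(a-\beta_j^\pm(m))$ and $z_j=\max\{z_j^+,z_j^-\}$, then at every history in $\Omega$,
\[
|z_j|\le C\big(1+\log(1/\pi_j)+\Delta\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $l\ge j+J_0$ and $u=\log(\pi_l/\pi_j)$. Let $\E_j$ denote the average over $\gamma\in I_j$ with weights $w_\gamma e^{L_\gamma}$. Since $\partial_au=\E_l\xi_\gamma-\E_j\xi_\gamma\ge c$, the level curves of $u$ are graphs $a=\beta(m)$, with
\begin{equation}\label{eq:slope}
\beta'=\frac{\E_l\psi(\xi_\gamma)-\E_j\psi(\xi_\gamma)}{\E_l\xi_\gamma-\E_j\xi_\gamma}.
\end{equation}
This is a weighted average of the slopes \eqref{eq:chord}.

Let $\beta_{jl}$ be the level curve that starts where $|u(\cdot,0)|$ is smallest on $[-3n,3n]$. It stays in $[-3n,4n]$. There are three possibilities: $u=0$ on the curve; or $u<0$ on it and all histories have $a<\beta_{jl}(m)$; or $u>0$ on it and all histories have $a>\beta_{jl}(m)$. In each case, at every history,
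\begin{equation}\label{eq:sign}
u\text{ has the sign of }a-\beta_{jl}(m),\qquad |u|\ge c\,|a-\beta_{jl}(m)| .
\end{equation}

Along $\beta=\beta_{jl}$, the derivative of $L_\gamma$ is $\xi_\gamma\beta'-\psi(\xi_\gamma)$. As a function of $\xi_\gamma$, this has slope in $[\delta,1]$ over the range of $I_j$. Therefore
\[
\frac{d}{dm}\E_j\xi_\gamma=\operatorname{Cov}_j\big(\xi_\gamma,\ \xi_\gamma\beta'-\psi(\xi_\gamma)\big)+O(1/N)\ge\delta\operatorname{Var}_j\xi_\gamma-C/N .
\]
As $\xi_\gamma$ is bounded, $\int_0^n\operatorname{Var}_j\xi_\gamma\,dm\le C$. The derivatives of $\E_j\xi_\gamma$ and $\E_j\psi(\xi_\gamma)$ along the curve are $O(\operatorname{Var}_j\xi_\gamma+1/N)$, so both have total variation at most $C$. The same argument applies to $I_l$, with the sign of the covariance reversed. By \eqref{eq:slope}, $\int|\beta_{jl}''|\le C$.

Now put
\[
\beta_j^+=\min\{3n+m,\ \beta_{jl}:l\ge j+J_0\},\qquad
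\beta_j^-=\max\{-3n,\ \beta_{lj}:l\le j-J_0\}.
\]
The slope inequalities in (i) hold almost everywhere, by \eqref{eq:chord}. If $\Lambda''=\sum|\beta_{jl}''|$ and $\Lambda'(0)=0$, then $\beta_j^+-\Lambda$ is concave and $\beta_j^-+\Lambda$ is convex, with bounded slopes. So the slopes of $\beta_j^\pm$ have total variation at most $C$.

The two straight lines contribute negative terms to the maximum $z_j$ at every history. Treating $z_j>0$ and $z_j\le0$ separately, we get from \eqref{eq:sign}
\[
c|z_j|\le\Big|\max_{l\text{ far from }j}\log(\pi_l/\pi_j)\Big|\le\log(1/\pi_j)+\Delta .
\]
Finally, extend the curves linearly and mollify them, moving them by at most $1$. This preserves the bounds on their slopes and on the total variation of the slopes.
\end{proof}

The next lemma imitates an urn along a nearly straight piece of a curve. It superposes exponentials of tangent lines to a convex function, a classical device (compare \cite{EK}).

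\begin{lemma}\label{lem:period}
Let $[b,b']\subset[0,n]$ satisfy $\sum_{j,\pm}\int_b^{b'}|(\beta_j^\pm)''|\le\zeta$, and let $n/(\zeta N)\le\sigma=o(1)$. There is a function $H$ on $[0,n]$, with $\sigma\le H'\le3\sigma$, such that the following holds. For each $j$, each $\gamma\in I_j$ and each sign, some mixture $R_\gamma^\pm$ near $\gamma$ satisfies, on $\Omega$,
\[
\log R_\gamma^\pm-L_\gamma=f(m)+\chi(a,m)\,\sigma z_j^\pm .
\]
Here $c\le\chi\le C$, $c\sigma\le f'\le C\sigma$, and $f=H+O(\zeta)$ on $[b,b']$. The functions $f$ and $\chi$ may depend on $\gamma$ and the sign.
\end{lemma}

\begin{proof}
Let $V(m)=\sum_{j,\pm}\int_{[0,m]\cap[b,b']}|(\beta_j^\pm)''|$, and choose $G$ with
\[
G'(m)=\sigma\big(1+V(m)/\zeta+m/n\big).
\]
The variable $s$ will range over $G'([0,n])\subset[\sigma,3\sigma]$. Define $m_s$ by $G'(m_s)=s$, and put
\[
\Phi_s(m)=G(m)-G(m_s)-s(m-m_s),\qquad e^{H(m)}=\int e^{G(m)-\Phi_s(m)}ds .
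\]
The exponent is affine in $m$ with slope $s$, so $\sigma\le H'\le3\sigma$.

For fixed $m$, the function $s\mapsto\Phi_s(m)$ is the Legendre transform of $G$ plus an affine function. It is convex and nonnegative, and it vanishes at $s=G'(m)$. Contracting toward that point shows that, for $0<p<p'$,
\begin{equation}\label{eq:contract}
\int e^{-p'\Phi_s}ds\le\int e^{-p\Phi_s}ds\le\frac{p'}{p}\int e^{-p'\Phi_s}ds .
\end{equation}

Fix $\gamma\in I_j$ and a sign. Let $\tilde\beta$ equal $\beta_j^\pm$ on $[b,b']$, and continue it along its tangents outside that interval. Let $T_s$ be its tangent line at $m_s$, with slope $v_s$. Since $|\tilde\beta''|\le V'$, the definition of $G$ gives
\begin{equation}\label{eq:absorb}
\sigma|\tilde\beta(m)-T_s(m)|\le\zeta\Phi_s(m),\qquad (m-m_s)^2/N\le2\zeta\Phi_s(m).
\end{equation}
Let $x_s=(\tilde\beta(m_s),m_s)$ and $\xi=\xi_\gamma(x_s)$. By Lemma \ref{lem:curves}(i), the equation
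\[
tv_s-\psi(\xi+t)+\psi(\xi)=s
\]
has a unique solution $t=t_s$ with $\sigma\le\pm t_s\le6\sigma/\delta$. Consider the affine function of $x=(a,m)$
\[
\ell_s(x)=L_\gamma(x_s)+\nabla L_\gamma(x_s)\cdot(x-x_s)+G(m)-\Phi_s(m)+t_s\big(a-T_s(m)\big).
\]
Its gradient is $(\xi+t_s,-\psi(\xi+t_s))$. Hence $R_\gamma^\pm=\int e^{\ell_s}ds$ is a mixture near $\gamma$.

On the graph of $\tilde\beta$, \eqref{eq:absorb} gives $\ell_s=L_\gamma+G-(1+O(\zeta))\Phi_s$. By \eqref{eq:contract}, the function $F=\log R_\gamma^\pm-L_\gamma$ equals $H+O(\zeta)$ there.

At any $x\in\Omega$, $\partial_aF$ is an average over $s$ of
\[
\xi_\gamma(x_s)+t_s-\xi_\gamma(x)=t_s+O(\zeta\sigma).
\]
So $c\sigma\le\pm\partial_aF\le C\sigma$. Put $f(m)=F(\beta_j^\pm(m),m)$. Then $f'$ is an average of
\[
(t_s+O(\zeta\sigma))\big((\beta_j^\pm)'-\gamma/N+o(1)\big)\in[c\sigma,C\sigma].
\]
The mean value theorem in the variable $a$ completes the proof.
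\end{proof}

\begin{lemma}\label{lem:glue}
There are a positive function $S(m)$ and mixtures $Q_\gamma$ near $\gamma$ such that, for $\gamma\in I_j$ and every history in $\Omega$,
\[
|\log Q_\gamma-L_\gamma-\log S|\le C\zeta+o(1)\,|z_j| .
\]
\end{lemma}

\begin{proof}
The width $\beta_j^+-\beta_j^-$ has slope in $[2\delta,1]$. Choose $0=b_0<\dots<b_r=n$, with $r\le C/\zeta$, so that each \textit{period} $[b_{i-1},b_i]$ satisfies the hypothesis of Lemma \ref{lem:period} and no width changes sign inside a period. Put
\[
\sigma_i=\zeta^{-2i}n/N,\qquad 0\le i\le r .
\]
As $r$ is bounded, $\sigma_r=o(1)$.

For $i\ge1$, apply Lemma \ref{lem:period} to period $i$ with $\sigma=\sigma_i$, obtaining $H_i$ and $R_{\gamma,i}^\pm$. Put $H_0=0$. Multiplying the mixtures of each period by a constant, we arrange that
\[
H_i(b_{i-1})=H_{i-1}(b_{i-1})-1/\zeta .
\]
For $\gamma\in I_j$, let $R_{\gamma,i}=R_{\gamma,i}^++R_{\gamma,i}^-$ if the $j$th width is nonnegative on period $i$, and $R_{\gamma,i}=R_{\gamma,i}^+$ otherwise. Let $R_{\gamma,0}$ be the likelihood of a coin with chance $\gamma/N$, so that $\log R_{\gamma,0}-L_\gamma=O(\sigma_0m)$ at histories. Define
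\[
Q_\gamma=\sum_{i=0}^rR_{\gamma,i},\qquad S=\sum_{i=0}^re^{H_i}.
\]
Fix a history $(a,m)$. Call $i$ \textit{active} if
\[
b_{i-1}+\frac{c_1}{\zeta\sigma_i}\le m\le b_i+\frac{4\zeta}{\sigma_i}.
\]
Here $c_1$ is a small constant, and the left inequality is omitted for $i=0$.

\textit{Inactive terms.} Let $f$ denote $H_i$, or one of the functions $f$ that Lemma \ref{lem:period} gives for period $i$, or $C\sigma_0m$ when $i=0$.

Suppose the left inequality fails. The function $f-H_{i-1}$ has slope in $[0,C\sigma_i]$ and equals $-1/\zeta+O(\zeta)$ at $b_{i-1}$. So it is at most $-1/(3\zeta)$ at $m$.

Suppose the right inequality fails, so that $i<r$ and $m>b_i+4/(\zeta\sigma_{i+1})$. The function $f-H_{i+1}$ has slope at most $-\sigma_{i+1}/2$ and equals $1/\zeta+O(\zeta)$ at $b_i$. It too is at most $-1/(3\zeta)$ at $m$.

Since $z_j^\pm\le z_j$, every inactive $i$ therefore satisfies
\begin{equation}\label{eq:inactive}
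e^{H_i}\le e^{-1/(3\zeta)}S,\qquad R_{\gamma,i}\le2e^{-1/(3\zeta)}S\,e^{L_\gamma+C\sigma_r|z_j|}.
\end{equation}

\textit{Active terms.} We claim that every active $i$ satisfies
\begin{equation}\label{eq:active}
\log R_{\gamma,i}=L_\gamma+H_i+O(\zeta+\sigma_i|z_j|).
\end{equation}
This is clear for $i=0$. For $i\ge1$, the functions $f$ of Lemma \ref{lem:period} equal $H_i+O(\zeta)$ at $m$. Note that $z_j^++z_j^-$ is minus the width.

If $R_{\gamma,i}$ has one summand, the width at $m$ is at most $4\zeta/\sigma_i$. Then $-z_j-4\zeta/\sigma_i\le z_j^+\le z_j$, which gives \eqref{eq:active}.

If it has two summands, the width at $m$ is at least $c/(\zeta\sigma_i)$. One of $z_j^\pm$ equals $z_j$, and its summand satisfies \eqref{eq:active}. The other is at most $-z_j-c/(\zeta\sigma_i)$, and its summand is at most
\[
\exp\big(L_\gamma+H_i+C\zeta+C\sigma_i|z_j|-c/\zeta\big).
\]
This proves the claim.

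Since $(r+1)e^{-1/(3\zeta)}\le\zeta$, summing \eqref{eq:inactive} and the exponential of \eqref{eq:active} over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coins}]
Proposition \ref{prop:bench} shows that $n=o(N)$ is necessary. For sufficiency, let $Q$ be the infinite model proportional to $\sum_\gamma w_\gamma Q_\gamma$. Fix a history and define probabilities $\pi_j'\propto\sum_{\gamma\in I_j}w_\gamma Q_\gamma$. Let $t_j$ be the midpoint of the $j$th interval. The forecasts of a $1$ under $P$ and $Q$ are within $\delta+o(1)$ of $\sum\pi_jt_j$ and $\sum\pi_j't_j$, respectively. By Lemmas \ref{lem:curves} and \ref{lem:glue},
\[
\pi_j'\propto\pi_je^{\epsilon_j},\qquad|\epsilon_j|\le C\zeta+o(1)\big(1+\log(1/\pi_j)+\Delta\big).
\]

If $\Delta\le1/\zeta$, then $\pi_j'=\pi_j+O(\zeta)+o(1)$, because $p^{1+o(1)}=p+o(1)$ uniformly for $p\in(0,1]$.

If $\Delta>1/\zeta$, let $j$ attain the maximum in the definition of $\Delta$. For $l$ far from $j$, we have $\pi_l\le e^{-\Delta}$ and $\pi_le^{\epsilon_l}\le Ce^{-(1-o(1))\Delta}$. Some index has probability at least $1/J$, so $\sum_i\pi_ie^{\epsilon_i}\ge ce^{-o(1)\Delta}$. Thus both $\pi$ and $\pi'$ give mass $O(\zeta)$ to the indices far from $j$.

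In both cases the forecasts differ by at most $2(J_0+1)\delta+C\zeta+o(1)$. Let $N\to\infty$, then $\zeta\to0$, and then $\delta\to0$.
\end{proof}

\subsection*{Dice}

In this subsection the indices $j,l,f,m$ range over $\{1,2,3,4\}$.

\begin{lemma}\label{lem:matrix}
If $\det A>0$, there are $\tau_1,\dots,\tau_4>0$ such that, for every $f$, the linear system
\begin{equation}\label{eq:system}
s_f=1,\qquad\sum_mA_{jm}s_m/\tau_m=0\quad(j\ne f)
\end{equation}
has a unique solution, and this solution satisfies $\max_ms_m>1$.
\end{lemma}

\begin{proof}
The matrix $A$ has zero diagonal and positive entries elsewhere, so its principal $3\times3$ minors are positive. Hence $B=A^{-1}$ has positive diagonal. The unique solution of \eqref{eq:system} is $s_m=b_{mf}\tau_m/\tau_f$, where $b_{mf}=B_{mf}/B_{ff}$. If $j,l,f,m$ are distinct, Jacobi's identity for complementary minors gives
\[
B_{ff}B_{mm}-B_{fm}B_{mf}=-A_{jl}A_{lj}/\det A<0 .
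\]
Thus $b_{mf}b_{fm}>1$.

Join $m$ and $f$ by an edge when $b_{mf}$ and $b_{fm}$ are positive. No vertex is isolated, since $\sum_{m\ne f}A_{fm}B_{mf}=1$. Take a maximal matching. For each matched pair, choose $\tau_m/\tau_f$ strictly between $1/b_{mf}$ and $b_{fm}$. An unmatched $f$ has a matched neighbor, and it suffices to take $\tau_f$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:four}]
The constants $c$, $C$ and those in $O(\cdot)$ depend only on $\theta_1,\dots,\theta_4$. We choose a small $\zeta>0$, and then $\kappa$ small in terms of $\zeta$. Put $\varepsilon=\kappa n^2/N$, so that $n/N\le\varepsilon\le\kappa$. We construct $P$, assume that $d_n(P,Q)\le\varepsilon$, and produce an approximate solution of \eqref{eq:system} that contradicts Lemma \ref{lem:matrix}.

\medskip
\textit{Step 1: the model.} Let $x^*$ be the history whose three counts equal $\lfloor n/6\rfloor$. Urn $j$ has composition $x^*+(N-|x^*|)\theta_j$, rounded to integers with sum $N$. Call its law $P_j$, and give it prior weight proportional to $1/P_j(x^*)$. This defines $P$.

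Let $Y=[-n/10,n/10]^3$. Let $x=x^*+y$, where $y$ is an integer vector within distance $1$ of $Y$. Since $n^2\le N$,
\[
\log P_j(i|x)=\lambda_j(i)-\frac{y_i}{N\theta_j(i)}+\frac{y_1+y_2+y_3}{N}+O(1/N).
\]
Summing along a lattice path from $x^*$ to $x$, we find that the posterior probabilities of the urns are
\begin{equation}\label{eq:post}
\pi_j(x)\propto e^{y\cdot\lambda_j-\rho_j(y)+O(\varepsilon)},\qquad
\rho_j(y)=\frac1{2N}\Big(\sum_i\frac{y_i^2}{\theta_j(i)}-\Big(\sum_iy_i\Big)^2\Big).
\end{equation}
The quadratic form $\rho_j$ is the accumulated effect of maturity. It is nonnegative and vanishes only on the multiples of $\theta_j$. Also $\theta_j\cdot\nabla\rho_j=0$, and near $Y$ we have $\rho_j=O(1)$ and $\nabla\rho_j=O(n/N)$.

\medskip
\textit{Step 2: four cones.} An affine dependence among the $\lambda_j$ would give a null vector of $A$, so there is none. Hence we can define $e_f\in\mathbb R^3$ by $e_f\cdot(\lambda_j-\lambda_f)=\tau_f$ for all $j\ne f$. Taking inner products with the differences $\lambda_j-\lambda_l$ shows that
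\[
K_j:=\{y:\ y\cdot\lambda_j=\max_l y\cdot\lambda_l\}=\Big\{\sum_{m\ne j}t_me_m:\ t_m\ge0\Big\},
\]
that $(e_m)_{m\ne j}$ is a basis, and that
\begin{equation}\label{eq:theta}
\theta_j=\sum_{m\ne j}(A_{jm}/\tau_m)\,e_m .
\end{equation}

Choose disjoint small balls $U_j$ around the $\theta_j$ in the simplex. For $\theta\in U_j$, write $v=\log\theta-\lambda_j$. Since $\sum_i\theta_j(i)e^{v_i}=1$, we have $|\theta_j\cdot v|\le C\|v\|^2$. The coefficients in \eqref{eq:theta} are positive, so $\max_{m\ne j}e_m\cdot v\ge c\|v\|$ if the balls are small enough.

Let $\alpha_{jm}$ be the coefficients in \eqref{eq:theta}, normalized to sum to one. We use $e^t\ge1+t$ for all $t$, and $e^t\ge1+t+\frac12t^2e^{t/3}$ for $t\ge0$. These give a constant $h_0$ such that
\begin{equation}\label{eq:key}
\sum_{m\ne j}\alpha_{jm}e^{he_m\cdot v}\ge1+ch^2\|v\|^2e^{ch\|v\|}\qquad(\theta\in U_j,\ h\ge h_0).
\end{equation}

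\medskip
\textit{Step 3: the posterior of $Q$.} Let $\mu_x$ be the posterior of $\theta$ under $Q$, for $x$ as in Step 1. Its moments are products of forecasts. Hence every fixed polynomial $\varphi$ satisfies
\begin{equation}\label{eq:moments}
\int\varphi\,d\mu_x=\sum_j\pi_j(x)\varphi(\theta_j)+O(\varepsilon).
\end{equation}
In particular, $\prod_j\|\theta-\theta_j\|^2$ has mean $O(\varepsilon)$. It follows that \eqref{eq:moments} also holds for the functions $\mathbf 1_{U_j}$, $v\mathbf 1_{U_j}$ and $\|v\|^2\mathbf 1_{U_j}$. Indeed, each differs by at most $C\prod_j\|\theta-\theta_j\|^2$ from a polynomial with the same values and first derivatives at the four points.

Define smooth convex functions on $\mathbb R^3$ by
\[
F_j(y)=\log\int_{U_j}e^{y\cdot v}d\mu_{x^*},\qquad G_j=F_j+\rho_j .
\]
Let $\E_{j,y}$ denote expectation under the law on $U_j$ proportional to $e^{y\cdot v}d\mu_{x^*}$. Then $\nabla F_j(y)=\E_{j,y}v$.

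Suppose that the integer vector $y$ is within distance $1$ of $Y\cap K_j$. Then $\pi_j(x)\ge c$ by \eqref{eq:post}, and so
\[
\mu_x(U_j)=\pi_j(x)e^{O(\varepsilon)},\qquad\E_{j,y}v=O(\varepsilon),\qquad\E_{j,y}\|v\|^2=O(\varepsilon).
\]
As $v$ is bounded, the last two estimates give $\nabla G_j=O(\varepsilon)$ within distance $1$ of $y$. By \eqref{eq:post} and Bayes' rule, $\log(\mu_x(U_j)/\pi_j(x))$ equals $G_j(y)+O(\varepsilon)$ plus a term that does not depend on $j$. Rounding real points to integer ones, we conclude that
\begin{equation}\label{eq:match}
\|\nabla G_j\|\le C\varepsilon\ \text{ on }Y\cap K_j,\qquad
|G_j-G_l|\le C\varepsilon\ \text{ on }Y\cap K_j\cap K_l .
\end{equation}

\medskip
\textit{Step 4: a point of steady growth.} For $r\ge0$, let
\[
g(r)=\max\{G_j(re_f):\ j\ne f\}.
\]
This function is convex; write $g'$ for its right derivative. By the convexity of $G_j$,
\begin{equation}\label{eq:major}
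G_j\Big(\sum_{m\ne j}t_me_m\Big)\le g\Big(\sum_{m\ne j}t_m\Big)\qquad(t_m\ge0).
\end{equation}
Let $R=c_0n$, with $c_0$ so small that $2Re_f\in Y$ for all $f$. Integrating \eqref{eq:key} with $h=h_0$ shows that $g(h_0)\ge g(0)$, so $g'(h_0)\ge0$. For $f\ne j$, the vector $e_f$ is not a multiple of $\theta_j$, so $\rho_j(e_f)\ge c/N$. Hence $g(r)-cr^2/N$ is convex, and
\[
g'(R)\ge cn/N .
\]

We now argue as in Borel's growth lemma (see \cite{Hay}). Put $\omega=\varepsilon/\zeta^2\le1$, $r_0=R$ and $r_{i+1}=r_i+\omega/g'(r_i)$. Continue as long as $g'(r_{i+1})>(1+\zeta)g'(r_i)$. The steps shrink geometrically, and their sum is at most
\[
\frac{2\omega}{\zeta g'(R)}\le\frac{C\kappa n}{\zeta^3}\le R .
\]
Since $g'$ is bounded on $[0,2R]$, the process stops. We obtain $r\ge R$ such that, with $\sigma=g'(r)$ and $h=\omega/\sigma$,
\[
r+h\le2R,\qquad g(r+h)-g(r)\le(1+\zeta)\omega .
\]
We have $\sigma\ge cn/N$, and $\sigma\le C\varepsilon$ by \eqref{eq:match}. Therefore
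\[
h\ge c/\zeta^2\ge h_0,\qquad 1/N\le C\sigma/h,\qquad\nabla\rho_j=O(\sigma)\ \text{ on }Y.
\]
Choose $j_0\ne f$ such that, at $y=re_f$, we have $G_{j_0}(y)=g(r)$ and $e_f\cdot\nabla G_{j_0}(y)=\sigma$. From now on $f$ and $y$ are fixed.

\medskip
\textit{Step 5: the derivatives at $y$.} Let $j\ne f$ and $m\ne j$. By \eqref{eq:match} and \eqref{eq:major},
\begin{equation}\label{eq:incr}
G_j(y+he_m)-G_j(y)\le(1+\zeta)\omega+C\varepsilon\le(1+2\zeta)\omega .
\end{equation}
By convexity,
\begin{equation}\label{eq:upper}
e_m\cdot\nabla G_j(y)\le(1+2\zeta)\sigma .
\end{equation}
Inequality \eqref{eq:incr} also gives $F_j(y+he_m)-F_j(y)\le C\omega$. Applying $\E_{j,y}$ to \eqref{eq:key}, we get
\begin{equation}\label{eq:var}
\E_{j,y}\big[\|v\|^2e^{ch\|v\|}\big]\le C\omega/h^2=C\sigma/h .
\end{equation}
In particular,
\begin{equation}\label{eq:inv}
\theta_j\cdot\nabla G_j(y)=\E_{j,y}[\theta_j\cdot v]=O(\zeta\sigma).
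\end{equation}
Together, \eqref{eq:theta}, \eqref{eq:upper} and \eqref{eq:inv} show that $\nabla G_j(y)=O(\sigma)$. Hence $\nabla F_j(y)=O(\sigma)$.

Put $t=\zeta h$. Expanding the exponential, and using \eqref{eq:var} and $\sigma^2\le\sigma/h$,
\[
F_j(y+te_m)-F_j(y)=\log\E_{j,y}e^{te_m\cdot v}=te_m\cdot\nabla F_j(y)+O(t^2\sigma/h).
\]
The same expansion holds for $\rho_j$, since $1/N\le C\sigma/h$. Thus
\[
e_m\cdot\nabla G_j(y)=\frac{G_j(y+te_m)-G_j(y)}{t}+O(\zeta\sigma).
\]

If $j,l\notin\{f,m\}$, then $y$ and $y+te_m$ both lie in $Y\cap K_j\cap K_l$. By \eqref{eq:match}, the difference quotients of $G_j$ and $G_l$ agree up to $C\varepsilon/t=C\zeta\sigma$. So there are numbers $s_1,\dots,s_4$, with $s_f=1$, such that
\[
e_m\cdot\nabla G_j(y)=(s_m+O(\zeta))\,\sigma\qquad\text{whenever }j\notin\{f,m\}.
\]
By \eqref{eq:theta} and \eqref{eq:inv}, these numbers solve \eqref{eq:system} up to $O(\zeta)$. They are therefore within $O(\zeta)$ of its unique solution. By \eqref{eq:upper}, they are all at most $1+O(\zeta)$. For small $\zeta$ this contradicts Lemma \ref{lem:matrix}.
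\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Let $\phi(\theta)=\theta\cdot\log\theta$, a strictly convex function. The entry $A_{jl}$ is the inner product of $(\theta_j,\phi(\theta_j))$ and $(-\lambda_l,1)$. Hence
\begin{equation}\label{eq:factor}
\det A=\det\big[(\theta_j,\phi(\theta_j))\big]_j\cdot\det\big[(-\lambda_l,1)\big]_l .
\end{equation}
The factors are the in-sphere tests for the two kinds of Kullback--Leibler ball; see \cite{BNN}. We make the first change sign at a point where the second is nonzero.

Let $X$ be the cross product of $\log\theta$ and $(1,1,1)$. This is an analytic vector field on the open simplex. It is tangent to the level curves of $\phi$ and vanishes only at the center. Regard $X$ as a derivation, and consider the analytic function
\[
W(\theta)=\det\big[X^p\log\theta(i)\big]_{1\le p,i\le3}.
\]
Suppose that $W\equiv0$. Analytic functions with zero Wronskian are linearly dependent, so along each trajectory of $X$ some nontrivial combination $\sum_iw_i\log\theta(i)$ is constant. Since $1/2<\log2$, the set $\{\phi=-1/2,\ \theta(3)>1/2\}$ is a trajectory that joins an interior point of the side $\theta(1)=0$ to an interior point of the side $\theta(2)=0$. Its two ends force $w_1=w_2=0$. The trajectory is then a straight segment, contrary to the strict convexity of $\phi$.

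So $W\not\equiv0$, and by analyticity $W\ne0$ at some point of the given open set. On a short level arc through that point, the functions $1$ and $\log\theta(i)$, $1\le i\le3$, are linearly independent. Choose $\theta_1,\dots,\theta_4$ on the arc so that the second factor in \eqref{eq:factor} is nonzero.

By strict convexity, $\theta_1,\theta_2,\theta_3$ are not collinear. As a function of $\theta_4$, the first factor is therefore a nonzero multiple of $\phi(\theta_4)-\phi(\theta_1)$. Moving $\theta_4$ slightly to the appropriate side of the arc makes $\det A>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dice}]
The upper bound follows from Proposition \ref{prop:bench} and $D_{k,\eta}\le1$. By Proposition \ref{prop:exist}, there are four vectors with $\det A>0$ so close to $(1/k,1/k,1-2/k)$ that $\theta_j(1)$, $\theta_j(2)$ and $\theta_j(3)/(k-2)$ all exceed $\eta$. Let $\kappa$ be as in Proposition \ref{prop:four}. Proposition \ref{prop:bench} gives the lower bound for $n<1/\kappa$, and $D_{k,\eta}$ is nondecreasing in $n$. So we may assume $1/\kappa\le n\le\sqrt N$. Let $P$ be the model of Proposition \ref{prop:four}. If $k=3$, it is $\eta$-regular for large $N$ and we are done.

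If $k>3$, independently replace each occurrence of outcome $3$ by a uniform label in $\{3,\dots,k\}$. Call the resulting model $\tilde P$. Given an infinite model $\tilde Q$ on $k$ outcomes, merge the labels $3,\dots,k$ to obtain an infinite model $Q$. The forecasts of outcomes $1$ and $2$ under $\tilde P$ depend only on the merged history. Those under $Q$ are averages of those under $\tilde Q$. Hence
\[
2d_n(\tilde P,\tilde Q)\ge d_n(P,Q)>\kappa n^2/N .
\]
Finally, condition $\tilde P$ on the event that all $k$ counts are at least $\eta N$. By Hoeffding's inequality, this event has probability at least $1-e^{-cN}$ given any history of length at most $\sqrt N$. The conditioned model is $\eta$-regular, and its forecasts differ from those of $\tilde P$ by at most $e^{-cN}$.
\end{proof}

\subsection*{Rare outcomes}

\begin{proof}[Proof of Theorem \ref{thm:rare}]
For coins, now write a history as $(a,b)$, with $a$ ones and $b$ zeros. Let $p(a,b)$ be the forecast of a $1$ under $P$.

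\medskip
\textit{Lower bound for coins.} Let $b=\lfloor n/2\rfloor-1\ge(n-3)/2$ and $t=N^{-1/b}/15$. Let $P$ give equal weights to an urn with a single $1$ and to independent trials in which $0$ has chance $t$. Then
\[
P(1,b)\ge\frac1{2N},\qquad P(2,2b)\le\frac{t^{2b}}2 .
\]
Along the sequences $10^b$ and $110^{2b}$, each outcome has conditional probability at least $t$. If $d_n(P,Q)\le t/2$, each of these probabilities changes by a factor in $[1/2,3/2]$ under $Q$. Jensen's inequality gives $Q(1,b)^2\le Q(2,2b)$, so
\[
\frac{4^{-b-1}}{4N^2}\le\Big(\frac94\Big)^{b+1}\frac{t^{2b}}2 .
\]
This says that $25^{-b}\ge1/18$, which is false. Hence $D_{2,0}\ge t/2$.

\medskip
\textit{Upper bound for coins.} Put $\varepsilon=3N^{-1/(2n+1)}$. We may assume $\varepsilon<1/3$. Note that
\begin{equation}\label{eq:eps}
8n2^n/N\le\varepsilon^{2n+1}.
\end{equation}
By mixing $P$ with a fair coin of vanishing weight, we may assume that every history has positive probability. The posterior mean of $\gamma/N$ is nondecreasing in $a$, nonincreasing in $b$, and within $n/N$ of $p(a,b)$. So $p$ has the same monotonicity, up to an error $2n/N\le\varepsilon$.

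Call $(a,b)$ \textit{good} if some prior with compact support in $(0,1)$ has forecast error less than $3\varepsilon$ at all $(a',b')$ with $a'\ge a$, $b'\ge b$ and $a'+b'<n$. We show that every history is good, by downward induction on $a+b$. This is clear if $a+b\ge n-1$. Otherwise, consider the weighted coin likelihoods
\[
Z_0(a',b')=t^{a'-a-1/2}(1-t)^{b'},\qquad Z_1(a',b')=t^{b'-b-1/2}(1-t)^{a'} .
\]
As $t\to0$, $Z_0$ tends to infinity for $a'=a$ and to zero for $a'>a$. The function $Z_1$ behaves in the same way with respect to $b'$. In the first three cases below, $t$ is small and the sums are normalized.
\begin{enumerate}
\item If $p(a,b)\le\varepsilon$, add $Z_0$ to a model that works for $(a+1,b)$. Where $a'=a$, the new forecasts tend to $0$ and $p\le2\varepsilon$. Where $a'>a$, they tend to the old forecasts.
\item If $p(a,b)\ge1-\varepsilon$, argue symmetrically with $Z_1$.
\item If $p(a,b+1)\le\varepsilon$ and $p(a+1,b)\ge1-\varepsilon$, add $(1-p(a,b))Z_0+p(a,b)Z_1$ to a model that works for $(a+1,b+1)$. The forecast at $(a,b)$ tends to $p(a,b)$. The other histories are handled as in the first two cases.
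\item In the remaining case, $P(a+1,b+1)/P(a,b)>\varepsilon^2$.
\end{enumerate}

In the last case, apply \eqref{eq:DF} to the conditional law of the remaining trials, and move the resulting prior slightly away from $0$ and $1$. We get a prior $\mu$ that reproduces, within $4n/N$, the conditional probability of every continuation up to total length $n$. By \eqref{eq:eps}, $\int\theta(1-\theta)\,d\mu\ge\varepsilon^2/2$. By Jensen's inequality, $\mu$ gives every such continuation probability at least $(\varepsilon^2/2)^n$. So its forecasts are in error by at most
\[
(8n/N)(2/\varepsilon^2)^n\le\varepsilon .
\]
The prior proportional to $\theta^{-a}(1-\theta)^{-b}\mu(d\theta)$ shows that $(a,b)$ is good.

In particular $(0,0)$ is good, and $D_{2,0}\le3\varepsilon$.

\medskip
\textit{Dice.} Take an urn with one ball labeled $1$, one labeled $2$, and $N-2$ labeled $3$. Let $P$ give weight $1-w$ to this urn and weight $w$ to independent uniform trials on $\{1,2\}$. Writing histories as sequences, $P(2|11)=P(1|22)=1/2$, while $P(1|12)$ and $P(2|12)$ tend to $0$ with $w$.

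Every infinite model satisfies $Q(12)^2\le Q(11)Q(22)$, by the Cauchy--Schwarz inequality. Therefore
\[
Q(1|12)\,Q(2|12)=\frac{Q(112)\,Q(122)}{Q(12)^2}\ge Q(2|11)\,Q(1|22).
\]
So one of the two forecasts on the left is at least $1/4$, or one of the two on the right is at most $1/4$. Letting $w\to0$ gives $D_{k,0}\ge1/4$.
\end{proof}

\end{document}
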